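# When Is Speckle Noise Equivalent to Additive Noise? A Sharp Threshold for Compositional Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jana (2026) showed that, over hierarchical composition classes, regression under speckle noise has the same minimax rate as regression under additive Gaussian noise, up to logarithms. We show that this agreement extends from one rate to the risk functions of general decision problems. Suppose that the dimension-adjusted smoothness $\gamma^*$ exceeds $1/2$. Then in every problem with bounded loss and at most $\exp(n^c)$ actions, speckle regression lies, up to a vanishing error, between two additive Gaussian models whose noise variances tend to one. This covers testing, confidence intervals and variable selection, with low-dimensional or sparse high-dimensional features. The minimax mean squared errors also agree to first order.

Both restrictions are needed. For every $\gamma^*<1/2$ there is a composition class on which the comparison fails for a binary test. There are also classes with arbitrarily large $\gamma^*$ on which full Le Cam equivalence fails. The positive results follow from a general theorem: under an entropy condition and a mild design condition, regular noise models are ordered by their Fisher informations.

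*Keywords: Speckle noise, Comparison of experiments, Hierarchical composition, Fisher information*

## 1. Introduction

### 1.1 Motivation and problem formulation

Radar, ultrasound and holographic images are corrupted by speckle, which multiplies the signal. The basic regression model is

$$\mathsf S:\qquad y_i=f(x_i)\xi_i+\tau_i,\qquad i=1,\dots,n. \tag{1}$$

The features $x_i\in[0,1]^d$ are fixed, the variables $\xi_i\sim N(0,1)$ and $\tau_i\sim N(0,\sigma^2)$ are independent, and $\sigma\ge0$ is known.

Malekian, Xing and Maleki (2024) asked whether (1) is harder than regression with additive noise. Jana (2026) studied this question on the composition classes used in deep learning theory. Assuming $\gamma^*>1/2$, that paper shows that likelihood-based networks attain the additive-noise rate $n^{-2\gamma^*/(2\gamma^*+1)}$ up to logarithms.

Equal rates for one loss do not show that two models carry the same information. They do not determine the power of a test, the probability of selecting the right features, or the constant in the risk. To compare these, set

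$$\psi(u)=2^{-1/2}\log(u^2+\sigma^2),\qquad \mathsf G_v:\quad z_i=\psi(f(x_i))+\sqrt v\,g_i,\quad g_i\overset{iid}{\sim}N(0,1). \tag{2}$$

One observation from $\mathsf S$ or from $\mathsf G_1$ has Fisher information $\psi'(u)^2$ about $u=f(x_i)$. Taking logarithms of the data does not produce $\mathsf G_1$: the noise in $2^{-1/2}\log y_i^2$ is skewed and has variance $\pi^2/4$. We consider three questions.

- Can every procedure for one model be matched by a procedure for the other?
- Is the answer governed by $\gamma^*$ or by the ambient dimension?
- Does the condition $\gamma^*>1/2$ have a statistical meaning?

### 1.2 Our contributions

1. **Equivalence for general decision problems.** If $\gamma^*>1/2$, then $\mathsf S$ lies between $\mathsf G_{1+o(1)}$ and $\mathsf G_{1-o(1)}$ for all bounded losses with at most $\exp(n^c)$ actions (Theorem 1). The comparison holds at every $f$ simultaneously.

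2. **Exact risks and posterior laws.** The minimax mean squared errors of $\mathsf S$ and $\mathsf G_1$ agree to first order (Theorem 2). If $\gamma^*>1$, draws from the two posteriors have nearly the same joint law, and the noise variance needs no adjustment (Theorem 3).

3. **Impossibility results.** The threshold $1/2$ cannot be lowered (Theorem 4). The bound on the number of actions cannot be removed, however large $\gamma^*$ is (Theorem 5).

4. **A comparison theorem for noise models.** Theorem 6 orders any two regular noise models by their Fisher informations, without assuming linear structure of the function class. It also applies to multilook speckle, Poisson regression and binary regression.

### 1.3 Related literature

Rates for speckle models were obtained by Malekian, Xing and Maleki (2024), Xing, Jana and Maleki (2025) and Jana (2026). For composition classes under additive noise, see Schmidt-Hieber (2020) and Kohler and Langer (2021).

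The closest result is due to Grama and Nussbaum (1998). They proved Le Cam equivalence between exponential-family regression and Gaussian regression on univariate Hölder balls of smoothness above $1/2$. Their Gaussian variance example contains the transformation $\psi$. Their proof uses a Hungarian coupling along the ordered design. For Gaussian errors, equivalence to white noise is known for Sobolev smoothness above $d/2$ (Reiß, 2008) and for additive models (Jirak, Meister and Rohde, 2026). These arguments approximate the class by fixed linear spaces. Theorem 5 shows that the conclusion of Grama and Nussbaum is false for composition classes in general. We therefore compare experiments through $k$-decision problems, a notion due to Torgersen (1970).

Fisher information also governs channel universality in low-rank estimation (Krzakala, Xu and Zdeborová, 2016) and in testing with functions of low coordinate degree (Kunisky, 2024). Those results concern mutual information or a restricted family of tests.

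We borrow several tools. Lindeberg's method is used as in Chatterjee (2006), and the smoothness condition (3) is the generalized self-concordance of Bach (2010). Globalization through two half-samples follows Nussbaum (1996). Our pilot is a minimum distance estimator in the style of Yatracos (1985). Comparing two channels one coordinate at a time through quadratic forms resembles the $\chi^2$ description of the less noisy order (Makur and Polyanskiy, 2018).

### 1.4 Notations

Write $f_i=f(x_i)$, $\|f\|_n^2=n^{-1}\sum_if_i^2$ and $\|f\|_{n,\infty}=\max_i|f_i|$. The mean of $g$ under $\mu$ is $\mu[g]$. Total variation distance is $\mathrm{TV}$, and $\mathcal N$ is the standard normal distribution function. Constants $c,C$ may change from line to line and depend only on quantities declared fixed.

### 1.5 Organization of the paper

Section 2 states the results for speckle. Section 3 states the general theorem and explains its proof. The appendices contain the complete proofs.

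## 2. Theoretical contributions

### 2.1 Definitions for the target functions and the comparison of models

**Definition 1 (Hierarchical composition).** Let $\beta\ge1$ and $r=\lceil\beta\rceil-1$. A function $g:\mathbb R^t\to\mathbb R$ is $(\beta,K)$-smooth if its partial derivatives of orders $0,\dots,r$ are bounded by $K$, and those of order $r$ are $(\beta-r)$-Hölder with constant $K$.

Let $\mathcal P\subset[1,\infty)\times\mathbb N$ be finite. The class $\mathcal H(d,0,\mathcal P)$ consists of the coordinate maps on $[0,1]^d$. The class $\mathcal H(d,l,\mathcal P)$ consists of the functions $g(h_1,\dots,h_t)$, where $(\beta,t)\in\mathcal P$, $g$ is $(\beta,K)$-smooth and $h_j\in\mathcal H(d,l-1,\mathcal P)$. Put

$$\gamma^*=\min_{(\beta,t)\in\mathcal P}\beta/t,\qquad t_{\max}=\max_{(\beta,t)\in\mathcal P}t.$$

For $I=[f_{\min},f_{\max}]$ with $0<f_{\min}<f_{\max}$, let $\mathcal F$ be the set of $I$-valued members of $\mathcal H(d,l,\mathcal P)$.

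Each $f\in\mathcal F$ depends on at most $t_{\max}^l$ unknown coordinates, so the sparse setting is included.

**Definition 2 (Comparison for $k$ actions).** For models $\mathsf P,\mathsf P'$ indexed by $\mathcal F$, write $\mathsf P\preceq_{k,\varepsilon}\mathsf P'$ if the following holds. For every loss $\ell:\mathcal F\times\{1,\dots,k\}\to[0,1]$ and every randomized rule $\hat a$ in $\mathsf P$, there is a randomized rule $\hat a'$ in $\mathsf P'$ with

$$\mathbb E_f\,\ell(f,\hat a')\le\mathbb E_f\,\ell(f,\hat a)+\varepsilon\qquad\text{for all }f\in\mathcal F.$$

We also write $\mathcal R(\mathsf P)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|_n^2$.

### 2.2 Equivalence of speckle and additive noise

**Assumption 1.**

(a) The quantities $\mathcal P,l,K,I,\sigma$ and an integer $D\ge\min(d,2t_{\max}^l)$ are fixed, and $\gamma^*>1/2$. With $\delta_n=n^{-1/(D+4)}$, the dimension satisfies $\log d\le\delta_n^{-1/\gamma^*}$.

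(b) There is a fixed $c_0>0$ such that, for every $i$, every set $\mathcal J$ of at most $D$ coordinates and every $r\in[n^{-1/(D+3)},1]$,

$$\#\{j:\|x_{j,\mathcal J}-x_{i,\mathcal J}\|_\infty\le r\}\ge c_0nr^D.$$

**Remark 1 (The assumptions).** The dimension may grow faster than any power of $n$. Part (b) excludes isolated design points. It holds with $c_0=1$ for every product of grids $\{1/q_j,2/q_j,\dots,1\}$. By Chernoff's bound and a union bound, it also holds with probability tending to one for independent uniform features.

**Theorem 1 (Equivalence for decision problems).** Under Assumption 1, for all large $n$, all $k\ge2$ and all $\rho\in(0,1/2]$,

$$\mathsf G_{1+\rho}\ \preceq_{k,\varepsilon}\ \mathsf S\ \preceq_{k,\varepsilon}\ \mathsf G_{1-\rho},\qquad \varepsilon=C\Big(\delta_n^{\,1-1/(2\gamma^*)}+\frac{\delta_n\log k}{\rho}\Big).$$

In particular, if $\log k=o(n^{1/(D+4)})$, then the choice $\rho=\sqrt{\delta_n\log k}$ makes both $\rho$ and $\varepsilon$ tend to zero.

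**Remark 2 (Problems that are covered).** The loss may depend on $n$ and need not be continuous. With $k=2$, the theorem transfers the level and power of any test between composite hypotheses. Selecting the active features involves at most $(d+1)^{t_{\max}^l}$ actions, so it is covered when $d$ is polynomial in $n$. Jana (2026) examined that problem numerically. Confidence intervals for a bounded functional are covered once their endpoints are rounded to multiples of $\exp(-n^c)$, for any $c<1/(D+4)$.

Estimating the whole function can require more actions than Theorem 1 allows. For squared error no restriction is needed.

**Theorem 2 (Exact minimax risk).** Under Assumption 1, for all large $n$,

$$|\mathcal R(\mathsf S)-\mathcal R(\mathsf G_1)|\le C\,\delta_n^{\,1-1/(2\gamma^*)}\;n^{-2\gamma^*/(2\gamma^*+1)}.$$

Hence $\mathcal R(\mathsf S)/\mathcal R(\mathsf G_1)\to1$ whenever the Gaussian risk has its usual order $n^{-2\gamma^*/(2\gamma^*+1)}$.

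For a finitely supported prior $\pi$, draw $f\sim\pi$, generate data from $\mathsf P$, and take $r-1$ independent draws from the posterior. Let $\Pi_r(\mathsf P)$ be the joint law of these $r$ functions.

**Theorem 3 (Posterior laws).** Suppose that Assumption 1 holds and $\gamma^*>1$. For all large $n$, every such $\pi$ and every $r$,

$$\mathrm{TV}\big(\Pi_r(\mathsf S),\Pi_r(\mathsf G_1)\big)\le Cr^3\delta_n^{\,1-1/\gamma^*}.$$

Moreover, $\mathsf G_1\preceq_{k,\varepsilon}\mathsf S\preceq_{k,\varepsilon}\mathsf G_1$ with $\varepsilon=C(\delta_n^{\,1-1/\gamma^*}\log^3k)^{1/7}$.

### 2.3 Impossibility results

In the next two theorems $d$ is fixed, $K$ is a sufficiently large constant, and $n\to\infty$ along a sequence of product grids. Assumption 1(b) therefore holds.

**Theorem 4 (The threshold $1/2$ is sharp).** For every $\gamma\in(0,1/2)$ there are a class $\mathcal F$ with $\gamma^*=\gamma$, a constant function $f_0\in\mathcal F$ and priors $\pi_n$ on $\mathcal F$ with the following property. The smallest average error probability for testing $f=f_0$ against $f\sim\pi_n$ tends to

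$$\mathcal N\Big(-\frac1{\sqrt2}\Big)\ \text{ in }\mathsf S,\qquad \mathcal N\Big(-\frac1{2\sqrt2\,v}\Big)\ \text{ in }\mathsf G_v.$$

Thus $\mathsf S\preceq_{2,o(1)}\mathsf G_v$ fails for every $v>1/2$.

**Theorem 5 (The number of actions must be limited).** Let $\beta\ge1$, $d\ge2\beta$, $\mathcal P=\{(\beta,2)\}$ and $l=\lceil\log_2d\rceil+1$, so that $\gamma^*=\beta/2$. Let the design be $\{1/q,\dots,1\}^d$. For every $v<e/2$ there are $\varepsilon>0$ and integers $k\le\exp(Cn^{2\beta/d})$ such that $\mathsf G_v\preceq_{k,\varepsilon}\mathsf S$ fails for all large $n$. In particular, the Le Cam distance between $\mathsf S$ and $\mathsf G_1$ does not tend to zero.

**Remark 3 (What is sharp and what remains open).** Speckle behaves like Gaussian noise of variance $1/2$ in Theorem 4, and like variance close to $e/2$ in Theorem 5. Outside the range of Theorem 1, it therefore need not have any single equivalent noise level.

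For the classes of Theorem 5 with $\beta>1$, the largest admissible exponent in $\log k=n^c$ lies between $1/(d+4)$ and $2\beta/d$. We do not determine it. We also leave open the case $\gamma^*=1/2$, and whether one can take $\rho=0$ for general losses when $1/2<\gamma^*\le1$. The matching procedures come from a minimax argument, and we make no claim about their computational cost.

## 3. Proof overview via a comparison of Fisher informations

A noise model $\mathsf P$ is a family of positive densities $p_u$ with respect to a $\sigma$-finite measure. It generates independent observations $y_i\sim p_{f_i}$.

**Definition 3 (Regular noise model).** The model is $B$-regular on a compact interval $I$ if there is a statistic $w$ such that the following hold for every $t\in I$.

1. The map $h\mapsto\log p_{t+h}(y)$ is $C^3$ on $[-1/B,1/B]$. Its first three derivatives are bounded in absolute value by some $W_t(y)\ge1$ with $\mathbb E_te^{W_t/B}\le2$.
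2. The Fisher information satisfies $\iota(t)\ge1/B$.
3. We have $\mathbb E_te^{|w-\mathbb E_tw|/B}\le2$, and $\mathbb E_tw-\mathbb E_{t'}w\ge(t-t')/B$ for all $t'<t$ in $I$.

We use only two properties of the function class.

- **(E)** For each $u\in(0,\delta]$, the class has a $u$-net in $\|\cdot\|_{n,\infty}$ of size at most $\exp(Au^{-1/\gamma})$.
- **(S)** If $f,g$ are in the class and $\|f-g\|_{n,\infty}>\delta$, then $|f_i-g_i|>\delta/2$ for at least $\delta^{-4}/A$ indices.

**Theorem 6 (Fisher information orders noise models).** Fix $A,B,I$ and $\gamma>1/2$. There are $C,\delta_0>0$ such that the following holds for all $n$ and all $\delta\le\delta_0$. Let $\mathcal F$ be any class of $I$-valued functions satisfying (E) and (S). Let $\mathsf P,\mathsf P'$ be $B$-regular, with informations $\iota,\iota'$. Put $r_n=n^{-\gamma/(2\gamma+1)}$ and $p_\delta=\exp(-\delta^{-1/\gamma})$.

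(a) If $\iota'\ge\iota+\rho$ on $I$, where $0<\rho\le1$, then $\mathsf P\preceq_{k,\varepsilon}\mathsf P'$ for all $k\ge2$, with $\varepsilon=C(\delta^{1-1/(2\gamma)}+\delta\rho^{-1}\log k)$.

(b) We have $\mathcal R(\mathsf P)\le C(r_n^2+p_\delta)$. If $\iota'\ge\iota+C\delta$ on $I$, then
$$\mathcal R(\mathsf P')\le\mathcal R(\mathsf P)+C(\delta^{1-1/(2\gamma)}r_n^2+p_\delta).$$

(c) If $\gamma>1$ and $\iota'=\iota$, then $\mathrm{TV}(\Pi_r(\mathsf P),\Pi_r(\mathsf P'))\le Cr^3\delta^{1-1/\gamma}$ for every finitely supported prior and every $r$.

By the minimax theorem it suffices to compare Bayes risks. A pilot estimator reduces the problem to an unknown deviation $h$ with small coordinates. We then exchange the observations one at a time.

A direct Lindeberg argument has error of order $\sum_i|h_i|^3$. This proves (c), but the pilot makes that sum small only when $\gamma>1$. For $\gamma>1/2$ we only know that $\sum_ih_i^4$ is small. Three facts close the gap.

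- *Convexity.* Bayes utility is a convex function of the posterior. After smoothing, its third derivative is controlled by its second. The cubic term then changes the value of an observation by a small factor, which a slight excess of Fisher information absorbs.
- *Curvature.* The first-order and second-order terms of the likelihood produce a cross term that is not of this relative form. We match it exactly by replacing $h_i$ with $h_i+a_ih_i^2$ in $\mathsf P'$.
- *Side information.* The remaining second-order information in $\mathsf P$ is dominated by an extra Gaussian observation of $h_i^2$.

The last two modifications change $\mathsf P'$ by only $O((\sum_ih_i^4)^{1/2})$ in total variation.

**Remark 4 (Further consequences).** Since $\psi'(u)^2\le1/(2\sigma^2)$, part (a) shows that $\mathsf S$ is asymptotically dominated by the ordinary model $f(x_i)+N(0,s^2)$ for every fixed $s^2\in(0,2\sigma^2)$. The order is reversed if $s^2>\max_I(\psi')^{-2}$. If $\sigma>0$, Theorems 1 and 3 also hold with $f_{\min}=0$, so dark regions are allowed. To see this, apply Theorem 6 to the class $\psi\circ\mathcal F$. The map $\psi$ is Lipschitz, and both models are regular in the parameter $\psi(u)$.

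## Appendix A. Proof of Theorem 6

### A.1 Reduction to Bayes risks

We use the minimax theorem of Fan (1953). Let $X$ be compact and convex, and let $Y$ be convex. If a function on $X\times Y$ is convex and lower semicontinuous on $X$ and concave on $Y$, then $\min_X\sup_Y=\sup_Y\min_X$.

Randomized $k$-action rules form a weak-* compact convex subset of $(L^\infty)^k$, and their risk at each $f$ is affine and continuous. Estimators with values in $I^n$ also form a weak-* compact convex set, and their quadratic risk is convex and lower semicontinuous. Let $Y$ be the set of finitely supported priors. For (a), apply the theorem to the average difference between the risk of a rule in $\mathsf P'$ and that of the given rule in $\mathsf P$. For (b), apply it to the average risk.

It therefore suffices to prove (a) and (b) for Bayes risks, uniformly over finitely supported priors. From now on $\mathcal F$ is finite. Properties (E) and (S) pass to subsets, since nets need not lie in the class.

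### A.2 A pilot estimator

**Lemma 1.** The indices can be split into two sets with the following property. From the observations on either set, in any $B$-regular model, one can construct $\hat f\in\mathcal F$ such that, for each $f$, with probability at least $1-p_\delta$, the error $h=f-\hat f$ satisfies

$$\|h\|_{n,\infty}\le\delta,\qquad \|h\|_n\le Cr_n,\qquad \sum_{i=1}^nh_i^4\le C\delta^{2-1/\gamma}.$$

If $\gamma>1$, then on the same event $\sum_i|h_i|^3\le C\delta^{1-1/\gamma}$.

*Proof.* Let $u$ range over the scales $2^{-j}\delta/16$, $j\ge0$. Put $N_u=C'u^{-2-1/\gamma}$ for a large constant $C'$. For $g,g'$ in the $u$-net, consider the set $\{i:g_i-g_i'>6u\}$. Let $\mathcal E_u$ be the collection of these sets that have at least $N_u$ elements. Then $|\mathcal E_u|\le\exp(2Au^{-1/\gamma})$.

Under a uniformly random split, a set $E$ has less than a quarter of its elements in one of the parts with probability at most $2e^{-|E|/8}$. For large $C'$, these probabilities sum to less than one over all $u$ and $E\in\mathcal E_u$. Fix a split for which none of these events occurs, and let $J$ be either part.

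Call $g\in\mathcal F$ admissible if

$$\Big|\frac1{|E\cap J|}\sum_{i\in E\cap J}\big(w(y_i)-\mathbb E_{g_i}w\big)\Big|\le\frac uB\qquad\text{for all }u\text{ and all }E\in\mathcal E_u.$$

By Bernstein's inequality, the true $f$ is inadmissible with probability at most

$$\sum_u2\exp\big((2A-cC')u^{-1/\gamma}\big)\le p_\delta.$$

Let $\hat f$ be the first admissible element, or a fixed element if there is none.

Suppose that $f$ is admissible. Let $g,g'$ be net points within $u$ of $f,\hat f$. On $E=\{i:g_i-g_i'>6u\}$ we have $h_i>4u$, so $\mathbb E_{f_i}w-\mathbb E_{\hat f_i}w>4u/B$. Since both functions are admissible, $E\notin\mathcal E_u$. Hence $|E|<N_u$. The set $E$ contains every $i$ with $h_i>8u$. By symmetry,

$$\#\{i:|h_i|>8u\}\le2N_u\qquad\text{for every scale }u.$$

At $u=\delta/16$ the right side is $C\delta^{-2-1/\gamma}$. Since $\gamma>1/2$, this is less than $\delta^{-4}/A$ for small $\delta$. Property (S) now gives $\|h\|_{n,\infty}\le\delta$.

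The indices with $8u<|h_i|\le16u$ contribute at most $Cu^{j-2-1/\gamma}$ to $\sum_i|h_i|^j$. Summing over $u$ gives the bounds for $j=3,4$. For $j=2$, the indices with $|h_i|\le r_n$ contribute at most $nr_n^2$. The others contribute at most $Cr_n^{-1/\gamma}=Cnr_n^2$. ∎

### A.3 The value of one observation

For $\lambda\ge1$, call a $C^3$ function $\Phi$ on a finite-dimensional normed space *$\lambda$-smooth* if, for all $x$ and $u$,

$$0\le\Phi''(x)[u,u]\le\lambda\|u\|^2,\qquad |\Phi'''(x)[u,u,u]|\le\lambda\|u\|\,\Phi''(x)[u,u]. \tag{3}$$

A squared Euclidean norm is $2$-smooth. On $(\mathbb R^k,\|\cdot\|_\infty)$, the function

$$\Phi_\lambda(x)=\frac2\lambda\log\sum_ae^{\lambda x_a/2}$$

is $\lambda$-smooth. Indeed, its second and third derivatives along $u$ are $\lambda/2$ times the variance and $\lambda^2/4$ times the third central moment of $u_a$, under weights proportional to $e^{\lambda x_a/2}$. Also,

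$$0\le\Phi_\lambda(x)-\max_ax_a\le2\lambda^{-1}\log k. \tag{4}$$

A *local family* is a family of laws indexed by $|h|\le\delta$ that satisfies items 1 and 2 of Definition 3 at $t=0$, with the derivative bounds required on $[-\delta,\delta]$. Let $L_h$ be its likelihood ratio with respect to $h=0$. Then $|\log L_h|\le\delta W$, and Taylor's theorem gives

$$|L_h-1|\le|h|We^{\delta W},\qquad |L_h-1-hS_1-h^2S_2|\le|h|^3W^3e^{\delta W}, \tag{5}$$

where $|S_1|\le W$ and $|S_2|\le W^2$. Both $S_1$ and $S_2$ are centered under $\mathbb E_0$, because $\mathbb E_0L_h=1$. Define

$$\iota=\mathbb E_0S_1^2,\qquad \kappa=\mathbb E_0[S_1S_2]/\iota,\qquad S_\perp=S_2-\kappa S_1,\qquad \omega=\mathbb E_0S_\perp^2.$$

The numbers $\iota,|\kappa|,\omega$ are bounded in terms of $B$.

Let $\mu$ be a finitely supported law of a pair $(h,U)$ with $|h|\le\delta$ and $\|U\|\le1$. Observe $y$ from the local family at $h$. Put

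$$\bar U=\mu[U],\qquad \Gamma=\mathbb E\,\Phi(\mathbb E[U\mid y])-\Phi(\bar U),\qquad q(u)=\Phi''(\bar U)[u,u],$$

and let $c_j=\mu[(U-\bar U)h^j]$ and $m_j=\mu[|h|^j]$.

**Lemma 2.** Let $\Phi$ be $\lambda$-smooth with $\lambda\delta\le1/(40B)$, and put $b=c_1+\kappa c_2$. There is $C_0=C_0(B)$ such that

$$|2\Gamma-\iota q(b)-\omega q(c_2)|\le C_0\big\{\lambda\delta\,(q(b)+q(c_2))+\delta m_4\big\}.$$

*Proof.* Let $\bar L=\mu[L_h]$ and $N=\mu[(U-\bar U)L_h]$. The marginal likelihood ratio of $y$ is $\bar L$. The posterior mean of $U$ is $\bar U+\Delta$, where $\Delta=N/\bar L$. By (5),

$$|\log\bar L|\le\delta W,\qquad \|\Delta\|\le2m_1We^{2\delta W}. \tag{6}$$

We also have $\|\Delta\|\le2$. Treating the cases $\delta W\le1$ and $\delta W>1$ separately gives $\|\Delta\|\le15\delta W$.

By (3) and Grönwall's inequality, $\Phi''(\bar U+s\Delta)[\Delta,\Delta]$ lies between $q(\Delta)e^{-\lambda\|\Delta\|}$ and $q(\Delta)e^{\lambda\|\Delta\|}$ for $s\in[0,1]$. Apply Taylor's formula with integral remainder. The linear term has mean zero because $\mathbb E_0N=0$. Hence

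$$2\Gamma=\mathbb E_0[q(N)e^{\vartheta}]\qquad\text{for some }\vartheta\text{ with }|\vartheta|\le16\lambda\delta W. \tag{7}$$

By (5),

$$N=bS_1+c_2S_\perp+R,\qquad \|R\|\le2m_3W^3e^{\delta W}.$$

Put $Z=q(b)+q(c_2)$. Since $\sqrt q$ is a seminorm and $q(R)\le\lambda\|R\|^2$, we have $q(N)\le C(Z+\lambda m_3^2)W^6e^{2\delta W}$. The bound on $\lambda\delta$ gives $\mathbb E_0[W^7e^{18\lambda\delta W}]\le C$. So (7) yields

$$|2\Gamma-\mathbb E_0q(N)|\le C\lambda\delta(Z+\lambda m_3^2).$$

The variables $S_1$ and $S_\perp$ are orthogonal. By the Cauchy–Schwarz inequality,

$$|\mathbb E_0q(N)-\iota q(b)-\omega q(c_2)|\le C\big(m_3\sqrt{\lambda Z}+\lambda m_3^2\big).$$

Finally, $m_3^2\le m_2m_4\le\delta^2m_4$. Therefore $m_3\sqrt{\lambda Z}\le\lambda\delta Z+\delta m_4$ and $\lambda m_3^2\le\delta m_4$. ∎

### A.4 Exchanging the observations

Fix $t\in I^n$ and a finitely supported prior under which $h_i=f_i-t_i$ satisfies $\max_i|h_i|\le\delta$ and $\sum_ih_i^4\le Q$. Suppose that we observe the coordinates in some index set. For a function $U=U(f)$ with $\|U\|\le1$, write $V(\mathsf P)=\mathbb E\,\Phi(\mathbb E[U\mid\text{data}])$.

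**Lemma 3.** There is $C_1=C_1(B)$ with the following property. Suppose that $\iota'\ge\iota+\rho$ on $I$, with $\rho\le1$ and $1\le\lambda\le\rho/(C_1\delta)$. Then there is an experiment $\widetilde{\mathsf P}$ such that:

(i) $V(\widetilde{\mathsf P})\ge V(\mathsf P)-C\delta Q$ for every such $U$ and every $\lambda$-smooth $\Phi$.

(ii) For every loss with values in $[0,1]$, the Bayes risks in $\widetilde{\mathsf P}$ and $\mathsf P'$ differ by at most $C\sqrt Q$.

*Proof.* Let $(\iota_i,\kappa_i,\omega_i)$ and $(\iota_i',\kappa_i',\omega_i')$ be the coefficients of $\mathsf P$ and $\mathsf P'$ at $t_i$. Set $a_i=\kappa_i-\kappa_i'$ and $M_i=\sqrt{\omega_i+1}$. In $\widetilde{\mathsf P}$, the $i$th observation is an independent pair

$$y_i\sim p'_{t_i+h_i+a_ih_i^2},\qquad z_i\sim N(M_ih_i^2,1).$$

The numbers $a_i,M_i$ are bounded. For small $\delta$, this is therefore a local family with a constant $B'\ge B$ that depends only on $B$. Its expansion (5) has coefficients $S_1'$ and $S_2'+a_iS_1'+M_iz_i$. Thus

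$$\tilde\iota_i=\iota_i'\ge\iota_i+\rho,\qquad \tilde\kappa_i=\kappa_i,\qquad \tilde\omega_i=\omega_i'+M_i^2\ge\omega_i+1.$$

Take $C_0=C_0(B')$ and $C_1\ge\max(2C_0,40B')$. Replace the observations of $\mathsf P$ by those of $\widetilde{\mathsf P}$ one at a time. At step $i$, let $\mu$ be the posterior law of $(h_i,U)$ given all the other current observations. The change in $V$ is $\mathbb E[\widetilde\Gamma-\Gamma]$, where both gains are computed from this $\mu$.

Because $\tilde\kappa_i=\kappa_i$, Lemma 2 involves the same $q$, $b$ and $c_2$ for both gains. It gives

$$2(\widetilde\Gamma-\Gamma)\ge(\rho-2C_0\lambda\delta)q(b)+(1-2C_0\lambda\delta)q(c_2)-2C_0\delta m_4\ge-2C_0\delta\,\mu[h_i^4].$$

The expectation of $\mu[h_i^4]$ is the prior mean of $h_i^4$. Summing over $i$ proves (i).

By item 1 of Definition 3, the squared Hellinger distance between $p'_{t_i+h_i+a_ih_i^2}$ and $p'_{t_i+h_i}$ is at most $Ch_i^4$. The same bound holds between $N(M_ih_i^2,1)$ and $N(0,1)$. Squared Hellinger distance is subadditive over products. So at each $f$ in the support of the prior, $\widetilde{\mathsf P}$ is within $C\sqrt Q$ in total variation of $\mathsf P'$ together with independent standard normal variables. This proves (ii). ∎

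### A.5 Combining the results

Use the split of Lemma 1. Replace $\mathsf P$ by $\mathsf P'$ first on one part and then on the other. It suffices to bound the effect of each step.

In each step, the two experiments share the data $Y$ on the unchanged part. Compute $\hat f$ from $Y$ and take $t_i=\hat f_i$. Conditionally on $Y$, the remaining observations form a Bayes problem whose prior is the posterior $\pi_Y$.

Form $\pi_Y^\circ$ by moving to $\hat f$ the mass of every $f$ that violates the bounds of Lemma 1. Then $\mathbb E\,\mathrm{TV}(\pi_Y,\pi_Y^\circ)\le p_\delta$. For a bounded loss, this changes the average Bayes risk in either experiment by at most $Cp_\delta$. Lemma 3 applies to $\pi_Y^\circ$ with $Q=C\delta^{2-1/\gamma}$.

*Part (a).* Put $\lambda=\rho/(C_1\delta)$. If $\lambda<1$, the claim is trivial for large $C$. Otherwise take $U=(1-\ell(f,a))_{a\le k}$ and $\Phi=\Phi_\lambda$. The Bayes risk equals $1-\mathbb E\max_a\mathbb E[U_a\mid\text{data}]$. By (4) and Lemma 3, one step increases it by at most

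$$2\lambda^{-1}\log k+C\delta Q+C\sqrt Q+Cp_\delta\le C\big(\delta\rho^{-1}\log k+\delta^{1-1/(2\gamma)}\big).$$

*Part (b).* The first bound follows from Lemma 1. For the second, take $U=h/(Cr_n)$, $\Phi=\|\cdot\|_n^2$, $\lambda=2$ and $\rho=2C_1\delta$. Under $\pi_Y^\circ$, the Bayes risk is $(Cr_n)^2(\mathbb E\|U\|_n^2-V)$. Estimates of $U$ can be restricted to the unit ball, where the squared error is at most $4$. Lemma 3 shows that one step increases the Bayes risk by at most $C(r_n^2\sqrt Q+p_\delta)$.

*Part (c).* Given the data, the true $f$ is itself a posterior draw. So for any $F:\mathcal F^r\to[0,1]$, the mean of $F$ under $\Pi_r$ equals $V$, with $U$ the indicator vector of $f$ and $\Phi(x)=x^{\otimes r}[F]$. Use the $\ell_1$ norm. On the simplex, the $j$th derivative of $\Phi$ has multilinear norm at most $r^j$.

In the notation of Lemma 2, (5) gives

$$\|N-c_1S_1\|\le Cm_2W^3e^{\delta W},\qquad |\bar L^{-1}-1|\le m_1We^{2\delta W}.$$

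Combine these with (6) and Taylor's theorem. Since $m_1^3$, $m_1m_2$ and $m_2^2$ are at most $m_3$,

$$\Gamma=\tfrac12\mathbb E_0[q(N)/\bar L]+O(r^3m_3)=\tfrac12\iota\,q(c_1)+O(r^3m_3).$$

The leading term is the same for both models. Exchanging the observations therefore changes $V$ by at most $Cr^3\mathbb E\sum_i|h_i|^3\le Cr^3\delta^{1-1/\gamma}$.

It remains to account for the change from $\pi_Y$ to $\pi_Y^\circ$. If two priors are within $\eta$ in total variation, so are the laws of the data, and the posteriors are within $2\eta$ on average. The laws of $r$ posterior draws are then within $(2r+1)\eta$. This adds at most $Crp_\delta$ and completes the proof. ∎

## Appendix B. Proofs of Theorems 1–3

**Checking the conditions.** Take $\gamma=\gamma^*$ and $\delta=\delta_n$. On a fixed cube, the $(\beta,K)$-smooth functions of $t$ variables have uniform $u$-entropy at most $Cu^{-t/\beta}$ (Kolmogorov and Tikhomirov, 1959). A member of $\mathcal F$ is specified by one of boundedly many trees, a bounded number of such functions and a bounded number of coordinates. All components are Lipschitz. The entropy of $\mathcal F$ is therefore at most $C(u^{-1/\gamma^*}+\log d)$, and (E) follows from Assumption 1(a).

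A difference $f-g$ depends on at most $D$ coordinates and is $C$-Lipschitz in them. If its absolute value exceeds $\delta$ at a design point, it exceeds $\delta/2$ within distance $\delta/(2C)$ of that point. By Assumption 1(b), this neighborhood contains at least $cn\delta^D=c\delta^{-4}$ design points. This is (S).

The model $\mathsf S$ is regular with $W=C(1+y^2)$ and $w=y^2$. Its information is $\psi'^2$. The models $\mathsf G_v$, $1/2\le v\le3/2$, are regular with $W=C(1+|z|)$ and $w=z$. Their informations are $\psi'^2/v$.

**Proof of Theorem 1.** The informations of $\mathsf G_{1+\rho}$, $\mathsf S$ and $\mathsf G_{1-\rho}$ increase in this order, with gaps of at least $c\rho$. Apply Theorem 6(a). ∎

**Proof of Theorem 2.** We create a gap in information by shrinking the class. For $0<s\le1/2$, put $u^s=(1-s)u+sf_{\min}$. If $f\in\mathcal F$, then $f^s\in\mathcal F$, as one sees by applying the same map to the outermost component. Let $\mathsf S^s$ be the model that generates speckle data from $f^s$ when the parameter is $f$. Then

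$$\mathcal R(\mathsf S)\ge(1-s)^2\,\mathcal R(\mathsf S^s).$$

The models $\mathsf S^s$ are regular uniformly in $s$, with information $(1-s)^2\psi'(u^s)^2$. Since $u\psi'(u)$ is nondecreasing,

$$(1-s)\psi'(u^s)\le\frac{(1-s)u}{u^s}\,\psi'(u)\le\Big(1-\frac{sf_{\min}}{f_{\max}}\Big)\psi'(u).$$

The information of $\mathsf G_1$ thus exceeds that of $\mathsf S^s$ by at least $cs$. Take $s$ to be a large multiple of $\delta_n$. The number $p_{\delta_n}$ decays faster than any power of $n$. Theorem 6(b) therefore gives $\mathcal R(\mathsf G_1)\le Cr_n^2$ and

$$\mathcal R(\mathsf S^s)\ge\mathcal R(\mathsf G_1)-C\delta_n^{1-1/(2\gamma^*)}r_n^2.$$

This proves one of the two inequalities. Exchanging $\mathsf S$ and $\mathsf G_1$ proves the other. ∎

**Proof of Theorem 3.** The first assertion is Theorem 6(c). Let $f^{(1)},\dots,f^{(r)}$ be independent draws from a posterior $\mu$. By Hoeffding's maximal inequality,

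$$0\le\min_a\mu[\ell(\cdot,a)]-\mathbb E\min_a\frac1r\sum_{j=1}^r\ell(f^{(j)},a)\le\sqrt{\frac{\log k}{2r}}.$$

The two Bayes risks therefore differ by at most $\sqrt{\log k/(2r)}+Cr^3\eta$, where $\eta=\delta_n^{1-1/\gamma^*}$. Choose $r=\lceil(\eta^{-2}\log k)^{1/7}\rceil$ and use Section A.1. ∎

## Appendix C. Proofs of Theorems 4 and 5

### C.1 Auxiliary results

Let $f_0$ be the midpoint of $I$. The function $F(h)=\psi^{-1}(\psi(f_0)+h)$ is smooth near $0$. When the signal value is $F(h)$, both models are local families in $h$. With $\xi$ standard normal, the coefficients in (5) are as follows.

| Model | $S_1$ | $S_2$ | $\mathbb E_0\lvert S_1\rvert$ | $\mathbb E_0S_2^2$ |
|---|---|---|---|---|
| $\mathsf S$ | $(\xi^2-1)/\sqrt2$ | $(\xi^4-4\xi^2+1)/4$ | $2/\sqrt{\pi e}$ | $2$ |
| $\mathsf G_v$ | $\xi/\sqrt v$ | $(\xi^2-1)/(2v)$ | $\sqrt{2/(\pi v)}$ | $1/(2v^2)$ |

On a grid $\{1/q,\dots,1\}^p$, define the random wave

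$$\zeta(x)=\sqrt2\cos\big(2\pi(\nu\cdot x+\phi)\big),$$

where $\nu$ is uniform on $\{0,\dots,q-1\}^p$ and $\phi$ is independently uniform on $\{0,\frac14,\frac12,\frac34\}$. By orthogonality of characters, its values at the grid points satisfy

$$|\zeta_i|\le\sqrt2,\qquad \zeta\overset{d}{=}-\zeta,\qquad \mathbb E\zeta_i\zeta_j=\mathbf 1\{i=j\}. \tag{8}$$

### C.2 Proof of Theorem 4

**The class.** Let $t=\lceil1/\gamma\rceil$ and $\beta=\gamma t$. Choose an integer $a$ with $at(1/2-\gamma)\ge5/4$, and put $p=at-1$. Take

$$d=t+p,\qquad l=3,\qquad \mathcal P=\{(\beta,t),\,(1,1),\,(2p+1,2p+1)\}.$$

Then $\gamma^*=\gamma$. The design consists of the points $(x',x'')$ with $x'\in\{1/q^a,\dots,1\}^t$ and $x''\in\{1/q,\dots,1\}^p$. The values of $x'$ divide it into $M=q^{at}$ blocks of $m=q^p$ points. With $\epsilon=n^{-1/4}$,

$$m\epsilon^2=q^{-1/2},\qquad m\epsilon^4=1/M,\qquad \epsilon q^{1+a\beta}\le1. \tag{9}$$

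Draw $(\nu,\phi)$ independently for each block. Using disjoint smooth bumps of width $q^{-a}$, construct functions $\varphi_0,\dots,\varphi_p$ of $x'$ whose values at each block are $\epsilon\phi,\epsilon\nu_1,\dots,\epsilon\nu_p$. The bumps have height at most $\epsilon q$, so these functions are $(\beta,K)$-smooth by (9). Set

$$u(x)=\varphi_0(x')+\sum_{j=1}^p\varphi_j(x')x_j'',\qquad f(x)=F\big(\sqrt2\,\epsilon\cos(2\pi u(x)/\epsilon)\big).$$

The outer function of $u$ is bounded and Lipschitz, uniformly in $n$. The middle layer is a fixed polynomial, and the coordinates $x_j''$ pass through the identity. After these two maps are multiplied by smooth cutoffs, all components meet Definition 1. Hence $f\in\mathcal F$ for large $n$. Let $\pi_n$ be its law. On each block we have $f_i=F(\epsilon\zeta_i)$, with independent waves in different blocks.

**Likelihood ratio.** Work in either model under $f_0$. The likelihood ratio of one block is $\Lambda=\mathbb E_\zeta\prod_{i=1}^mL_{\epsilon\zeta_i}(y_i)$. Expand the product in the centered variables $L_{\epsilon\zeta_i}-1$. By (5) and (8), the terms of degree one sum to

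$$\epsilon^2\sum_{i=1}^mS_2(y_i)+O_{L^2}(\sqrt m\,\epsilon^3).$$

Let $\zeta'$ be an independent copy of $\zeta$, and set

$$k_i=\mathbb E_0[(L_{\epsilon\zeta_i}-1)(L_{\epsilon\zeta_i'}-1)]=\iota\epsilon^2\zeta_i\zeta_i'+\iota\kappa\epsilon^3\zeta_i\zeta_i'(\zeta_i+\zeta_i')+O(\epsilon^4).$$

Put $X=\sum_ik_i$ and $Y=\sum_ik_i^2$. By orthogonality, the sum of the terms of degree at least two has squared $L^2$ norm $\mathbb E[\prod_i(1+k_i)-1-X]$.

By (9), $|X|=o(1)$, $Y=O(1/M)$ and $\sum_i|k_i|^3=o(1/M)$, uniformly in $\zeta,\zeta'$. Expanding the logarithm of the product gives

$$\prod_i(1+k_i)-1-X=\tfrac12(1+o(1))X^2-\tfrac12Y+o(1/M).$$

By (8), $\mathbb E(\sum_i\zeta_i\zeta_i')^2=m$ and $\mathbb E(\sum_i\zeta_i^2\zeta_i')^2\le4m$. Hence both $\mathbb EX^2$ and $\mathbb EY$ equal $(\iota^2+o(1))/M$. The squared norm is therefore $o(1/M)$, and

$$\sqrt M\,(\Lambda-1)=m^{-1/2}\sum_{i=1}^mS_2(y_i)+o_{L^2}(1).$$

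The left side is centered, and its variance tends to $s^2=\mathbb E_0S_2^2$. Its square is uniformly integrable, because the sum on the right has bounded fourth moment. The $M$ blocks are independent. Lindeberg's central limit theorem and the law of large numbers show that the total log-likelihood ratio converges in law to $N(-s^2/2,s^2)$.

The smallest average error is $\frac12\mathbb E_0\min(1,\prod_{\text{blocks}}\Lambda)$, which therefore tends to $\mathcal N(-s/2)$. The table gives the stated limits. ∎

### C.3 Proof of Theorem 5

**The prior.** Let $r=\lfloor q^{2\beta/d}\rfloor\le q$, and let $J$ index the design points with $q\sum_jx_j\le r$. Then

$$m=|J|=\binom rd\asymp q^{2\beta}=n^{2\beta/d}.$$

Fix a small $\eta>0$ and put $\epsilon=\eta/\sqrt m$. Let $\chi$ be smooth, equal to $1$ on $(-\infty,0]$ and equal to $0$ on $[1,\infty)$. Draw $(\nu,\phi)$ as in Section C.1 with $p=d$, and set

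$$f(x)=F\Big(\sqrt2\,\epsilon\cos\big(2\pi(qu_1+\phi)\big)\,\chi(qu_2-r)\Big),\qquad u_1=\frac{\nu\cdot x}q,\quad u_2=\sum_jx_j.$$

The two linear forms have bounded coefficients, so binary trees of depth $l-1$ compute them. The derivatives of order $j\ge1$ of the outer bivariate function are $O(\epsilon q^j)$. Since $\epsilon q^\beta=O(1)$, that function is $(\beta,K)$-smooth. Thus $f\in\mathcal F$ for large $n$. On the design, $f_i=F(\epsilon\zeta_i)$ for $i\in J$, and $f_i=f_0$ otherwise.

**The decision problem.** The actions are the $2^m$ vectors $a\in\{-1,1\}^J$. Let $X=m^{-1/2}\sum_{i\in J}a_i\zeta_i$, and let $\bar X$ be $X$ clipped to $[-\eta^{-2},\eta^{-2}]$. Take the loss $(1-\eta^2\bar X)/2$ on the support of the prior, and $0$ elsewhere.

Work in either model. Let $L=\prod_{i\in J}L_{\epsilon\zeta_i}(y_i)$ and $Z=m^{-1/2}\sum_{i\in J}\zeta_iS_1(y_i)$. Write $\mathbb E_0$ for expectation when the data come from $f_0$ and are independent of $\zeta$. All norms below refer to this law.

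For fixed $\zeta$, put $k_i=\mathbb E_0(L_{\epsilon\zeta_i}-1)^2\le C\eta^2/m$. Orthogonality and (5) give

$$\mathbb E_0[(L-1-\eta Z)^2\mid\zeta]\le Cm\epsilon^4+\prod_i(1+k_i)-1-\sum_ik_i\le C\eta^4.$$

For any decision rule, (8) gives $\mathbb E_0\bar X=0$ and $\mathbb E_0X^2=1$. Also $\mathbb E_0Z^4\le C$. By the inequalities of Hölder and Chebyshev,

$$|\mathbb E_0[(X-\bar X)Z]|\le\|X\|_2\,\|Z\|_4\,\mathbb P_0(|X|>\eta^{-2})^{1/4}\le C\eta.$$

Consequently, uniformly over rules and over large $n$,

$$\mathbb E\bar X=\mathbb E_0[\bar XL]=\eta\,\mathbb E_0[XZ]+O(\eta^2)=\frac\eta m\sum_{i\in J}\mathbb E_0[a_iS_1(y_i)]+O(\eta^2).$$

The sum is maximized by $a_i=\operatorname{sign}S_1(y_i)$. The Bayes risk is therefore

$$\tfrac12-\tfrac12\eta^3\,\mathbb E_0|S_1|+O(\eta^4).$$

For $v<e/2$, the table shows that $\mathbb E_0|S_1|$ is strictly larger in $\mathsf G_v$ than in $\mathsf S$. For a sufficiently small fixed $\eta$, the Bayes risk in $\mathsf S$ thus exceeds the Bayes risk in $\mathsf G_v$ by a positive constant. ∎
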